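# On Convergence in Deep Learning: Gradient Explosion Cannot Be Avoided in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-free methods such as the alternating direction method of multipliers (ADMM) were brought into deep learning to escape vanishing and exploding gradients. Zeng, Lin, Yao and Zhou proved that ADMM drives a deep sigmoid net to a stationary point, provided that the regularization and penalty parameters grow exponentially with the depth. This paper shows that depth is an obstacle for every algorithm. Finding a stationary point that is not much worse than the initial net is hard for the class CLS = PPAD ∩ PLS. This holds for the square loss with weight decay, with all parameters trainable, one neuron per hidden layer, and small integer inputs. It remains true when the objective may grow by a polynomial factor and the gradient may be as large as $2^N$, where $N$ is the depth. In contrast, the problem is solvable in polynomial time when the depth is bounded or the regularization is strong.

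## 1. Introduction

A theory of deep learning has to explain what deep nets can represent and which algorithms can find a good net. Depth helps with the first task and hinders the second. Derivatives are multiplied from layer to layer, so gradients may vanish or explode exponentially (Bengio et al., 1994).

One proposed remedy is to give up back-propagation. Gradient-free methods treat the outputs of the layers as independent variables and couple them by penalties or multipliers (Carreira-Perpiñán and Wang, 2014; Taylor et al., 2016). Each subproblem then involves neighboring layers only. Zeng et al. (2021) proved that an ADMM of this type converges to a stationary point of the original training problem from any initial point. Their conditions are exponential in the depth, and they left the dependence of the rate on the parameters for future work.

Global minimization is NP-hard even for one sigmoid neuron (Šíma, 2002), so stationarity is the usual goal of a convergence theory. This raises a basic question. *Can any algorithm, gradient-free or not, take a deep sigmoid net to an approximately stationary one of comparable quality in time polynomial in the depth?*

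We show that the answer is negative unless every problem in CLS is solvable in polynomial time. There are three contributions.

- **Intractability.** Reaching stationarity is CLS-hard for the model of Zeng et al. (2021) with width one and regularization parameter $1/n$, where $n$ is the sample size (Theorem 2). To our knowledge, this is the first hardness theorem for computing a stationary point of a standard smooth training objective. The known results for quadratic programs require an exponentially small tolerance, whereas ours allows an exponentially large one.

- **Limits of gradient-free training.** The Karush–Kuhn–Tucker (KKT) residual monitored by ADMM can be reduced to $\varepsilon$ in time polynomial in the depth and $1/\varepsilon$ (Proposition 4). Such a guarantee cannot be upgraded to a small gradient of the actual net, or to a linear rate with polynomial constants (Corollary 3).

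- **Method.** A reduction cannot freeze any weight, because the algorithm may change all of them. We show that five values control the shape of a sigmoid chain of any depth (Lemma 1). The reduction uses only this shape.

Section 2 studies nets of width one. Section 3 gives the construction and the main results. Section 4 discusses related work and the idea of the proof. All proofs are in the appendices.

**Notations.** We write $\sigma(t)=1/(1+e^{-t})$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathbf e_v$ is the unit vector of the coordinate $v$. The letter $C$ denotes absolute constants.

## 2. Deep Sigmoid Nets of Width One

A *sigmoid chain* is a function
$$g=\mathcal J_N\circ\sigma\circ\mathcal J_{N-1}\circ\cdots\circ\sigma\circ\mathcal J_1,$$
where each $\mathcal J_\ell:\mathbb R\to\mathbb R$ is affine. A net of width one computes $x\mapsto g(\langle u,x\rangle)$ for some chain $g$ and vector $u$. The following bounds depend on neither the depth nor the weights.

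**Lemma 1 (Shape of a chain).** *Let $g$ be a sigmoid chain with $|g(s)-\sigma(s-5)|\le10^{-4}$ for $s=-1,0,1,2,3$. Then:*

*(a) $g'>0$ on $\mathbb R$, and $g'(s)\le(6-s)^{-2}$ for $s\le1$;*

*(b) $g'\ge0.004$ and $g''\ge5\cdot10^{-4}$ on $[0,1]$;*

*(c) $|g''|\le C$ and $|g'''|\le C$ on $[-1/20,1/20]$.*

In particular, (a) gives
$$0<g(-s)-g(-\infty)<1/s\qquad(s>0).\tag{1}$$
The proof is in Appendix A.

## 3. Complexity of Training Deep Sigmoid Nets

Let $h_0=x$, let $h_\ell=\sigma(W_\ell h_{\ell-1}+b_\ell)$ for $1\le\ell<N$, and put $\Phi(x,\theta)=W_Nh_{N-1}+b_N$. Here $\theta$ collects all weights and biases. The training objective is
$$E(\theta)=\sum_{i=1}^n\|\Phi(x_i,\theta)-y_i\|^2+\lambda\|\theta\|^2.\tag{2}$$
This is $n$ times the objective of Zeng et al. (2021), with regularization parameter $\lambda/n$. We write $X$ and $Y$ for the matrices of inputs and labels.

Stationarity alone is too weak a goal: if the labels sum to zero, then $\theta=0$ is stationary. We therefore also require that the result be not much worse than the initial point $\theta^0$.

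The class CLS of continuous local search problems was introduced by Daskalakis and Papadimitriou (2011). It equals PPAD ∩ PLS and captures gradient descent on general smooth functions over a box (Fearnley et al., 2023). It contains simple stochastic games, and it is hard under cryptographic assumptions (Hubáček and Yogev, 2017).

### 3.1 Construction of the training set

We start from the following problem, which is CLS-hard by Lemma 5 in Appendix B.

**Norm-KKT.** The input $I$ consists of a nonempty bounded polyhedron $P=\{\xi\in\mathbb R^m:\langle A_r,\xi\rangle\le a_r\text{ for all }r\}$, an affine map $(L\xi)_i=\langle L_i,\xi\rangle+l_i$ for $1\le i\le p$, and a rational $\rho>0$. The coefficients are integers, and all numbers are written in binary. The task is to find $\xi\in P$ with
$$\langle L\xi,\,L\xi'-L\xi\rangle\le\rho\quad\text{for all }\xi'\in P.\tag{3}$$

Fix an integer $\alpha\ge2$. Let $J$ be a sufficiently large polynomial in the length $|I|$, and set
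$$\delta=2^{-J},\qquad N=2J+2,\qquad\tau=N^\alpha,\qquad\lambda=1.$$

**Variables.** The input space has one coordinate for each of the following variables.

1. *Scale variables* $c_0,\dots,c_{15J}$, with equations $c_j=2c_{j-1}$. We write $D=c_{3J}$ and $K=c_{4J}$.
2. *Position variables* $v=(v_1,\dots,v_m)$.
3. *Arithmetic variables*, each defined by an equation $t=\pm t'\pm t''$ in earlier variables. By doubling and adding, $\mathrm{poly}(|I|)$ such equations compute
$$s_r=\langle A_r,v\rangle-a_rK-D,\qquad z_{i,0}=\langle L_i,v\rangle+l_iK.$$
4. *Lever variables* $z_{i,j}$ for $1\le j\le5J$, with equations $2z_{i,j}=z_{i,j-1}$.

Let $u$ be the vector of all variables. Each equation defines one new variable. It has the form $\langle x,u\rangle=0$, where $x$ has at most three nonzero entries, all in $\{\pm1,\pm2\}$. Let $Q$ be the number of equations plus the number of inequalities defining $P$, and put
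$$R=J\tau,\qquad\eta=\frac1{RQ},\qquad R'=\frac{\tau}{\eta^2}.$$

**Initial net.** Find $\xi^0\in P$ by linear programming. Let $u^0$ solve all equations with $c_0=1$ and $v=\delta^{-4}\xi^0$. Put $T(t)=1024\sigma(t)-512$. The point $\theta^0$ describes the net
$$\Phi(x,\theta^0)=g_0(\langle u^0,x\rangle),\qquad g_0(s)=\sigma\big(T^{\circ2J}(\delta^{16}s)-5\big).$$
It has $N$ layers, width one, and first-layer weights $\delta^{16}u^0$.

**Samples.** For $s=-1,\dots,3$, let $\bar y_s$ be a multiple of $1/R'$ within $1/R'$ of $g_0(s)$. Let $\bar y_\infty$ approximate $g_0(-\delta^{-3})$ in the same way. The training set is as follows.

| Type | Input | Label | Copies of each |
|---|---|---|---|
| anchor | $s\,\mathbf e_{c_0}$, for $s=-1,\dots,3$ | $\bar y_s$ | $R'$ |
| anchor | $-\mathbf e_D$ | $\bar y_\infty$ | $R'$ |
| spring | $x$ and $-x$, for each equation $\langle x,u\rangle=0$ | $\bar y_0$ | $R$ |
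| wall | $\mathbf e_{s_r}$, for each $r$ | $\bar y_\infty-2\eta$ | $R$ |
| hill | $\mathbf e_{z_{i,5J}}$ and $-\mathbf e_{z_{i,5J}}$, for each $i$ | $3$ | $1$ |

### 3.2 Intractability of reaching stationarity

**Theorem 2.** *Fix an integer $\alpha\ge2$ and a problem in CLS. From any instance of it one can compute, in polynomial time, a training problem (2) of width one with $\lambda=1$ and an initial point $\theta^0$ such that:*

*(a) Every input has at most three nonzero entries, which are integers in $[-3,3]$. The labels lie in $[-1,3]$ and have a common denominator at most $n$. Moreover, $N^\alpha\le n$.*

*(b) $\|\theta^0\|_\infty\le1024$ and $E(\theta^0)\le CN$.*

*(c) A solution of the instance can be computed in polynomial time from any rational $\theta$ with*
$$E(\theta)\le N^\alpha\qquad\text{and}\qquad\|\nabla E(\theta)\|\le2^N.\tag{4}$$

Points satisfying (4) always exist. Indeed, $E$ has a global minimizer, and rounding it to polynomially many bits preserves (4).

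ADMM works with a constrained form of (2). Its objective is $f(\theta,V)=\|V_N-Y\|^2+\lambda\|\theta\|^2$. Its constraints $\mathcal C(\theta,V)=0$ say that $V_\ell$ is the output of layer $\ell$ on $V_{\ell-1}$, with $V_0=X$. We call $(\theta,V,\Lambda)$ an *$\varepsilon$-KKT point* if the gradient of $f+\langle\Lambda,\mathcal C\rangle$ in all three variables has norm at most $\varepsilon$.

**Corollary 3.** *Suppose that some problem in CLS has no polynomial-time algorithm. Then, on the instances of Theorem 2:*

*(a) Every polynomial-time training algorithm sometimes returns a net with objective above $N^\alpha$ or with gradient norm above $2^N$.*

*(b) No algorithm computes $\varepsilon$-KKT points with $f\le E(\theta^0)+1$ in time polynomial in the instance size and $\log(1/\varepsilon)$.*

The following upper bounds use standard descent arguments. We include them to locate the source of the hardness.

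**Proposition 4.** *Consider (2) with arbitrary widths, and let $0<\varepsilon\le1$. Let $B\ge2$ bound $n$, $N$, all layer dimensions, $\|X\|$, $\|Y\|$, $\lambda$, $1/\lambda$, $E(\theta^0)$ and $1/\varepsilon$. Put $E_*=\min\{E(\theta^0),\|Y\|^2\}$.*

*(a) Gradient descent finds $\theta$ with $E(\theta)\le E(\theta^0)$ and $\|\nabla E(\theta)\|\le\varepsilon$ in*
$$B^{C}\exp\big(C\min\{N\log B,\ E_*/\lambda\}\big)$$
*steps.*

*(b) A penalty method finds an $\varepsilon$-KKT point with $f\le E(\theta^0)$ in $B^C$ steps.*

**Remark 1: Role of depth and regularization.** The problem is easy when the depth is bounded or $E_*/\lambda$ is logarithmic. Since $\alpha$ is arbitrary, Theorem 2 shows that it is hard once both may be a small power of $n$. The strong regularization assumed by Zeng et al. (2021) lies on the easy side.

**Remark 2: KKT residual versus gradient.** Exact KKT points correspond to exact stationary points. At inverse-polynomial accuracy, however, the former are easy to find and the latter are CLS-hard to find, under the same bound on the objective. The constrained formulation thus removes gradient explosion from the quantity being monitored, but not from the net being returned.

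## 4. Related Work and Discussions

### 4.1 Algorithms for deep nets

Besides Zeng et al. (2021), convergence results for splitting methods include Wang et al. (2019), who relax the layer constraints, and Xu et al. (2022), who derive local rates from the Kurdyka–Łojasiewicz exponent. Theorem 2 contradicts none of them. It limits what any sharpening can achieve.

Shamir (2019) proved that gradient descent needs time exponential in the depth on linear nets of width one. That bound is unconditional, but it concerns one algorithm on a problem that other algorithms solve easily. Ours is conditional and applies to all algorithms.

### 4.2 Hardness of training and of stationarity

Blum and Rivest (1992) and Šíma (2002) proved hardness of global minimization. Auer et al. (1995) showed that one sigmoid neuron can have exponentially many local minima. These results do not prevent a local method from converging quickly.

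The closest work is that of Fearnley et al. (2024), whose theorem on quadratic programs is our starting point. Hollender and Zampetakis (2023) treat general unconstrained objectives. In both works the reduction designs the objective, and the tolerance is exponentially small relative to the smoothness. Here the form of the objective is fixed, and the data consist of small numbers. All exponential scales in the trained net are forced by the data and realized through depth.

### 4.3 Main idea of the proof

Any net with small objective computes $g(\langle u,x\rangle)$, and the anchors put $g$ under Lemma 1. The springs then enforce the equations approximately. The scale variables grow exponentially, while weight decay keeps the weights bounded. Hence $u$ is an exponentially magnified copy of the first-layer weights, and a gradient of size $2^N$ in the weights is exponentially small in $u$.

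The walls confine $\xi=v/K$ to $P$ up to a small error. They only push inward, and their effect is negligible away from the boundary. The hills supply a concave term. The levers shrink its arguments so much that only its second derivative at zero matters. This derivative is unknown, but it is the same for all hills, so it merely rescales $-\|L\xi\|^2$. The balance of forces is then (3).

Two ingredients are borrowed. Lemma 1 uses the distortion estimates for maps whose inverses preserve the upper half-plane, familiar from one-dimensional dynamics (de Melo and van Strien, 1993). Lemma 5 uses the square gate of Yarotsky (2017) as a small linear program, in the spirit of Ben-Tal and Nemirovski (2001) and Beach et al. (2022).

### 4.4 What is not proved

The theorem is a worst-case statement about stationarity. It does not say that a small training error is hard to reach. The hard nets have width one, and we do not know whether large widths or random data make the problem easier. We also prove hardness only, and leave open whether the general problem is complete for CLS or for the larger class PLS.

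## Appendix A. Proof of Lemma 1

Since $g(1)>g(0)$, every $\mathcal J_\ell$ is invertible and $g'>0$. Let $G$ be the inverse of $g$ on $U=g(\mathbb R)$. It is a composition of real affine maps and the map $y\mapsto\log(y/(1-y))$. The latter is analytic on $(\mathbb C\setminus\mathbb R)\cup(0,1)$ and preserves each half-plane. So $G$ extends analytically to $(\mathbb C\setminus\mathbb R)\cup U$. As $G'>0$ on $U$, it maps the upper half-plane into itself.

The Nevanlinna representation of such functions (Donoghue, 1974, Chapter II) gives a number $\nu_0\ge0$ and a positive measure $\nu$ on $\mathbb R\setminus U$ with
$$G'(y)=\nu_0+\int\frac{d\nu(t)}{(t-y)^2},\qquad G''(y)=2\int\frac{d\nu(t)}{(t-y)^3},\qquad G'''(y)=6\int\frac{d\nu(t)}{(t-y)^4}.\tag{5}$$
By Cauchy–Schwarz, $3(G'')^2\le2G'G'''$. Therefore $\omega=(g')^{-1/2}$ is convex, because
$$\omega''=\Big[\tfrac14(G')^{-7/2}\big(2G'G'''-3(G'')^2\big)\Big]\circ g\ge0.$$

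To five decimal places, the five reference values are $0.00247$, $0.00669$, $0.01799$, $0.04743$ and $0.11920$. The mean value theorem gives points $t_0\in(-1,0)$, $t_1\in(1,2)$ and $t_2\in(2,3)$ with
$$g'(t_0)\ge0.004,\qquad g'(t_1)\le0.0297,\qquad g'(t_2)\ge0.0715.$$
Thus $\omega(t_1)\ge5.8$ and $\omega(t_2)\le3.8$. Convexity gives $\omega'\le-1$ on $(-\infty,t_1]$. Hence $\omega(s)\ge6-s$ for $s\le1$, which is (a).

On the same range, $g''=-2\omega'/\omega^3\ge2(g')^{3/2}>0$. So $g'\ge g'(t_0)$ on $[0,1]$, and (b) follows.

Finally, let $|s|\le1/20$. By (a), $|g(s)-g(0)|\le0.002$. Since $U\supset[g(-1),g(1)]$, the point $g(s)$ has distance at least $0.002$ from $\mathbb R\setminus U$. By (5), both $|G''|$ and $|G'''|$ are at most $CG'$ at this point. The identities
$$g''=-G''(g')^3,\qquad g'''=-G'''(g')^4+3(G'')^2(g')^5$$
now give (c). ∎

## Appendix B. Preliminaries

We use two published results.

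**Quadratic programs** (Fearnley et al., 2024). *The following problem is CLS-complete. Given a rational quadratic polynomial $q$ and a rational $\varepsilon>0$ in binary, find $x\in[0,1]^d$ such that $\partial_iq(x)\le\varepsilon$ whenever $x_i>0$, and $\partial_iq(x)\ge-\varepsilon$ whenever $x_i<1$.*

**Hoffman's bound** (Hoffman, 1952; see Schrijver, 1986, Chapter 10, for the constant). *If a point violates each inequality of a nonempty rational polyhedron by at most $\epsilon$, then its distance to the polyhedron is at most $2^{\mathrm{poly}(\ell)}\epsilon$, where $\ell$ is the length of the description.*

**Lemma 5.** *Norm-KKT is CLS-hard.*

*Proof.* In this proof, $O(\cdot)$ hides factors polynomial in $d$. Rescale $q$ and $\varepsilon$ so that the absolute values of the coefficients of $q$ sum to at most one. Put $h(x)=q(x)+\|x\|^2$. Rewriting each mixed term by $\pm2x_ix_j=(x_i\pm x_j)^2-x_i^2-x_j^2$, we get
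$$h(x)=\ell_0(x)+\sum_{r\ge1}\mu_r\,\ell_r(x)^2.$$
Here all $\ell_r$ are affine, $\ell_r([0,1]^d)\subset[0,1]$ for $r\ge1$, $\mu_r\ge0$, and $\sum_r\mu_r=O(1)$.

For $y\in[0,1]$ and $0\le z\le\min\{2y,2-2y\}$ we have
$$y-y^2\ge\tfrac14z+\tfrac14(z-z^2).\tag{6}$$
Indeed, the right side increases in $z$, and equality holds at the largest admissible $z$.

Fix $k$ and put $\zeta=2^{-k}$. Let $P$ consist of all $\xi=(x,y)$ with $x\in[0,1]^d$ and
$$0\le y_{r,j}\le\min\{2y_{r,j-1},\,2-2y_{r,j-1}\}\qquad(1\le j\le k),$$
where $y_{r,0}$ stands for $\ell_r(x)$. Define the affine function
$$t(\xi)=\ell_0(x)+\sum_{r\ge1}\mu_r\Big(\ell_r(x)-\sum_{j=1}^k4^{-j}y_{r,j}\Big),$$
which is $O(1)$ on $P$. Iterating (6) shows that $t(\xi)\ge h(x)$ on $P$. It also shows that every $x$ has an extension $\xi\in P$ with $t(\xi)\le h(x)+O(\zeta^2)$.

Let $L\xi=(x,\ \zeta^{-1}-\zeta t(\xi)/2)$ and $\rho=\zeta^2$. Clearing denominators and rescaling $\rho$ gives an equivalent integer instance. For $\xi,\xi'\in P$,
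$$\langle L\xi,L\xi'-L\xi\rangle=\langle x,x'-x\rangle-\tfrac12\big(t(\xi')-t(\xi)\big)+O(\zeta^2).$$
A solution of (3) therefore satisfies
$$h(x')-h(x)-2\langle x,x'-x\rangle\ge-O(\zeta^2)\quad\text{for all }x'\in[0,1]^d.$$
Taking $x'=x+\zeta(x''-x)$ gives $\langle\nabla q(x),x''-x\rangle\ge-O(\zeta)$ for all $x''\in[0,1]^d$.

Hence $\partial_iq(x)\le O(\sqrt\zeta)$ if $x_i>\sqrt\zeta$, and $\partial_iq(x)\ge-O(\sqrt\zeta)$ if $x_i<1-\sqrt\zeta$. Move each coordinate within $\sqrt\zeta$ of an endpoint to that endpoint. This changes the gradient by $O(\sqrt\zeta)$. A polynomially large $k$ makes all errors smaller than $\varepsilon$. ∎

## Appendix C. Proof of Theorem 2

By Lemma 5, it suffices to analyze the construction of Section 3.1. In this appendix, $O(\cdot)$ hides factors $2^{\mathrm{poly}(|I|)}\mathrm{poly}(J)$, where the polynomials depend only on $\alpha$. Since $\delta=2^{-J}$, a polynomially large $J$ makes each $O(\delta)$ term below smaller than $\rho$ and than any prescribed absolute constant. We take $J$ large enough throughout.

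### C.1 The initial net

We have $T(t)=512\tanh(t/2)$. Hence $|T(t)|\le2^8|t|$ and $|T(t)-2^8t|\le2^8|t|^3/12$. Telescoping over the layers gives
$$|T^{\circ2J}(\delta^{16}s)-s|\le\frac{|s|^3}{12}\sum_{j\ge1}2^{-16j}.$$
So $|g_0(s)-\sigma(s-5)|\le10^{-5}$ for $|s|\le3$, and Lemma 1 applies to $g_0$.

The labels can be computed with polynomially many bits of precision. The sample size is polynomial in $J$ and is at least $R'\ge\tau$. This proves (a).

Consider the residuals at $\theta^0$. Those of anchors and springs are at most $1/R'\le\eta$. Each wall has argument at most $-\delta^{-3}$, since $\xi^0\in P$, so its residual is at most $3\eta$ by (1). These samples contribute at most $6/R'+18RQ\eta^2\le C$ in total. The hills contribute at most $18p\le N$. Finally, $\|\delta^{16}u^0\|\le1$, so $\|\theta^0\|^2\le CN$. This proves (b).

### C.2 Consequences of a small objective

Let $\theta$ satisfy (4), and let $w$ be its first-layer weight vector. Then $\|w\|\le\sqrt\tau$. By the numbers of copies, each anchor has residual at most $\eta$, and each spring or wall has residual at most $J^{-1/2}$.

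Define the chain $g(s)=\Phi(s\,\mathbf e_{c_0},\theta)$. The first five anchors show that Lemma 1 applies to $g$. In particular, $w_{c_0}\ne0$. Put $u=w/w_{c_0}$, so that
$$\Phi(x,\theta)=g(\langle u,x\rangle).$$
From now on, the name of a variable denotes its value in $u$. Thus $c_0=1$.

With $g$ held fixed, define $F(u)=\sum_i(g(\langle u,x_i\rangle)-y_i)^2$. Apart from the anchors, $F$ is built from
$$\begin{aligned}
\varphi_{\rm spr}(t)&=(g(t)-\bar y_0)^2+(g(-t)-\bar y_0)^2,\\
\varphi_{\rm wall}(t)&=(g(t)-\bar y_\infty+2\eta)^2,\\
\varphi_{\rm hill}(t)&=(g(t)-3)^2+(g(-t)-3)^2.
\end{aligned}$$

**Lemma 6 (Feasibility).** *The following hold, with $\xi=v/K$.*

*(a) Every equation holds with error at most $500J^{-1/2}$. Consequently $c_j\in[2^{j-1},3\cdot2^{j-1}]$, and*
$$s_r=K(\langle A_r,\xi\rangle-a_r)-D+O(1),\qquad z_{i,0}=K(L\xi)_i+O(1).\tag{7}$$

*(b) For every $r$, we have $s_r<0$ and $0\le\varphi_{\rm wall}'(s_r)\le s_r^{-2}$.*

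*(c) $\operatorname{dist}(\xi,P)=O(\delta)$, and hence $\|\xi\|=O(1)$.*

*(d) $\|\nabla F(u)\|\le\delta^{12}$.*

*Proof.* (a) Let $e=\langle x,u\rangle$ be the error of an equation. Its springs and the anchor at zero give $g(|e|)-g(0)\le2J^{-1/2}$. Lemma 1(a,b) then gives $|e|\le500J^{-1/2}\le1/2$. By induction, $|c_j-2^j|\le(2^j-1)/2$. There are only $\mathrm{poly}(|I|)$ arithmetic equations, so their errors accumulate to $O(1)$.

(b) The wall label is at most $0.003$, while $g(0)\ge0.006$. The residual bound therefore forces $s_r<0$. By (1) and the last anchor,
$$g(-\infty)\ge\bar y_\infty-\eta-1/D>\bar y_\infty-2\eta.$$
So the residual $g(s_r)-\bar y_\infty+2\eta$ lies in $(0,1/2]$. The claim follows from Lemma 1(a).

(c) By (b) and (7), $\langle A_r,\xi\rangle-a_r\le(D+O(1))/K=O(\delta)$. Apply Hoffman's bound.

(d) We have $\nabla_wE=\nabla F(u)/w_{c_0}+2w$. Moreover, $|w_{c_0}|=|w_{c_{15J}}|/c_{15J}\le2\sqrt\tau\,\delta^{15}$. Since $2^N=4\delta^{-2}$,
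$$\|\nabla F(u)\|\le2\sqrt\tau\,\delta^{15}\big(4\delta^{-2}+2\sqrt\tau\big)\le\delta^{12}.\qquad∎$$

### C.3 Equilibrium of the levers

**Lemma 7 (Common factor).** *There is a number $\gamma\ge\delta/1000$, independent of $i$, such that*
$$\varphi_{\rm hill}'(z_{i,5J})=-\gamma\,(L\xi)_i+O(\delta^2).$$

*Proof.* The functions $\varphi_{\rm spr}$ and $\varphi_{\rm hill}$ are even. By Lemma 1, their second and third derivatives are bounded by $C$ on $[-1/20,1/20]$. The same lemma gives
$$\chi:=-\varphi_{\rm hill}''(0)=4\big((3-g(0))g''(0)-g'(0)^2\big)\ge4\big(2.99\cdot5\cdot10^{-4}-36^{-2}\big)\ge0.002.$$
If $|t|\le500J^{-1/2}$, one of $\pm t$ lies in $[0,1]$, and so
$$\varphi_{\rm spr}''(t)\ge2(0.004)^2-CJ^{-1/2}\ge10^{-5}.\tag{8}$$

Fix $i$. Write $k=5J$, $z=z_{i,k}$, $e_j=2z_{i,j}-z_{i,j-1}$ and $t_j=R\varphi_{\rm spr}'(e_j)$. Then
$$z=\delta^5z_{i,0}+\sum_{j=1}^k2^{j-k-1}e_j.\tag{9}$$
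By Lemma 6, $\delta^5z_{i,0}=O(\delta)$ and $|z|\le1/20$.

The partial derivative of $F$ in $z_{i,j}$ equals $2t_j-t_{j+1}$ for $1\le j<k$. For $j=k$ it equals $2t_k+\varphi_{\rm hill}'(z)$. Lemma 6(d) thus gives
$$t_j=-2^{j-k-1}\varphi_{\rm hill}'(z)+O(\delta^{12}).\tag{10}$$
By (8) and (10), $|e_j|\le(C/R)|z|+O(\delta^{12})$. As $R$ is large, (9) now yields $z=O(\delta)$, and then $e_j=O(\delta)$.

Taylor's formula gives
$$\varphi_{\rm hill}'(z)=-\chi z+O(\delta^2),\qquad e_j=\frac{t_j}{R\varphi_{\rm spr}''(0)}+O(\delta^2).$$
Substituting these and (10) into (9), we obtain
$$z=\delta^5z_{i,0}+\kappa z+O(\delta^2),\qquad\kappa=\frac{\chi}{R\varphi_{\rm spr}''(0)}\sum_{j=1}^k4^{j-k-1}\in[0,\tfrac12].$$
The number $\kappa$ does not depend on $i$. By (7), the claim holds with $\gamma=\chi\delta^5K/(1-\kappa)\ge\delta/1000$. ∎

### C.4 Recovering a solution

Fix $\xi'\in P$ and define a direction $\Delta$ as follows. It vanishes on the scale variables and equals $K(\xi'-\xi)$ on the position variables. On the remaining variables it is chosen so that $\langle x,\Delta\rangle=0$ for every equation. This is possible because each equation defines a new variable.

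We have $\|\Delta\|=O(\delta^{-4})$, so Lemma 6(d) gives
$$\langle\nabla F(u),\Delta\rangle\ge-O(\delta^8).\tag{11}$$
Anchors and springs contribute nothing to the left side.

For a wall, (7) gives
$$s_r+\Delta_{s_r}=K(\langle A_r,\xi'\rangle-a_r)-D+O(1)\le-D/2.$$
If $\Delta_{s_r}\le0$, then $\varphi_{\rm wall}'(s_r)\Delta_{s_r}\le0$. Otherwise $|s_r|\ge D/2$ and $\Delta_{s_r}\le|s_r|$, so this product is at most $2/D$ by Lemma 6(b). All walls together therefore contribute at most $O(\delta^3)$.

For a hill, $\Delta_{z_{i,5J}}=\delta^5K(L\xi'-L\xi)_i$. By Lemma 7, the hills contribute
$$-\gamma\delta^5K\,\langle L\xi,L\xi'-L\xi\rangle+O(\delta^3).$$
Since $\gamma\delta^5K\ge\delta^2/2000$, inequality (11) implies
$$\langle L\xi,L\xi'-L\xi\rangle\le O(\delta)\qquad\text{for all }\xi'\in P.$$

The coordinates of $\xi$ are ratios of entries of $w$, so they can be read off from $\theta$. Compute a point $\hat\xi\in P$ nearest to $\xi$ in the maximum norm by linear programming. By Lemma 6(c), replacing $\xi$ with $\hat\xi$ changes the last inequality by $O(\delta)$. Hence $\hat\xi$ satisfies (3). This proves (c) and completes the proof of Theorem 2. ∎

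## Appendix D. Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* Part (a) restates Theorem 2(c).

For (b), let $B$ be a polynomial bound on the parameters of the instance. Consider an $\varepsilon$-KKT point with $f\le E(\theta^0)+1$. Its weights are bounded by $B^C$. Induction forward through the layers shows that each $V_\ell$ is within $B^{CN}\varepsilon$ of the true output of layer $\ell$.

The stationarity conditions in $V_N,\dots,V_1$ are the back-propagation recursion for $\Lambda$, evaluated at $V$, with errors at most $\varepsilon$. Induction backward shows that $\Lambda$ is within $B^{CN}\varepsilon$ of the exact back-propagated vectors. The condition in $\theta$ then gives $\|\nabla E(\theta)\|\le B^{CN}\varepsilon$. Likewise, $|E(\theta)-f|\le B^{CN}\varepsilon$. Thus (4) holds for some $\varepsilon$ with $\log(1/\varepsilon)\le CN\log B$. ∎

*Proof of Proposition 4.* Suppose a nonnegative function has gradient and Hessian bounded by $H$ within distance one of its initial sublevel set. A gradient step of size $1/H$ lowers it by at least $\varepsilon^2/(2H)$ whenever the gradient norm exceeds $\varepsilon$. It therefore suffices to bound $H$.

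(a) Start from the better of $\theta^0$ and $0$. On the ball of radius $\sqrt{E_*/\lambda}+1$,
$$\Gamma:=\prod_\ell\max\{1,\|W_\ell\|\}\le\min\{(B+1)^N,\ e^{2E_*/\lambda+2}\}.$$
The derivatives of the layer outputs along a unit direction satisfy
$$\|\dot h_\ell\|\le\|W_\ell\|\,\|\dot h_{\ell-1}\|+B^C,\qquad\|\ddot h_\ell\|\le\|W_\ell\|\,\|\ddot h_{\ell-1}\|+B^C\Gamma^2.$$
Hence the gradient and Hessian of $E$ are bounded by $B^C\Gamma^3$, which proves (a).

(b) Apply gradient descent to $f+\beta\|\mathcal C\|^2$ with $\beta=B/\varepsilon^2$. Start from $\theta^0$ and its true layer outputs. On the initial sublevel set, $f\le E(\theta^0)$ and $\|\mathcal C\|\le\varepsilon$, so $\theta$ and $V$ are bounded by $B^C$. Each constraint involves only one layer, so $H\le B^C$. A point where the gradient has norm at most $\varepsilon$ is a $2\varepsilon$-KKT point with $\Lambda=2\beta\mathcal C$. Replacing $\varepsilon$ with $\varepsilon/2$ finishes the proof. ∎
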